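# Stable Matchings with Subsidized Budgets and Arbitrary Monotone Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the budget-constrained matching model of Kawase and Iwasaki when hospitals have arbitrary monotone preferences over sets of contracts, and we ask by what factor budgets must be exceeded to obtain stability. If blocking coalitions may spend the enlarged budgets, no bounded factor suffices, even for two hospitals with submodular utilities. We therefore treat the excess as a subsidy, so that a blocking coalition must fit within the original budget. Let $k$ be the largest number of doctors that an original budget can pay for, and let $m\ge 2$ be the number of hospitals. We show that the worst-case factor is then $\min\{4^k,\log m\}$, up to factors polynomial in $k$. In particular, it is bounded independently of the numbers of doctors, hospitals, and contracts, and the base $4$ is best possible. For fixed $m\ge2$, the factor is linear in $k$ up to logarithms. The same bounds hold for the original stability notion when each hospital values a set by its best affordable subset. The upper bounds are existence results; we do not give efficient algorithms.

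***JEL Classification—*** C78, D47

## 1 Introduction

This paper asks how much extra money stabilizes a one-to-many matching market in which hospitals may regard doctors as complements. A surgeon may be useful only with an anesthetist, and a firm may want a whole project group or none of its members. Even very small markets of this kind can lack a stable matching.

Kawase and Iwasaki [1] study matching with contracts [2] when each hospital has a budget for wages. For additive utilities, they obtain a stable matching after raising each budget by less than the hospital's largest wage. Their model also allows general preferences, for which they remark that the required increase may be unreasonably large. We quantify this increase, assuming only *monotonicity*: a hospital does not object to additional doctors whose wages are covered.

The answer depends on who may spend the extra money. In [1], a blocking coalition may use the enlarged budget. We show that no bounded increase then suffices. However, [1] also suggests that the excess could be paid from a common fund according to the matching outcome. It is natural for such a fund to pay for the recommended matching and not for deviations from it. We call a set of contracts within a hospital's original budget a *team*, and a matching *team-stable* if no team blocks it. The hospitals' preferences are respected exactly, and each doctor signs at most one contract.

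Let $c(k,m)$ be the worst-case factor by which a team-stable matching must exceed the budgets, over monotone markets with at most $m\ge2$ hospitals and teams of size at most $k$. Our main result is
$$
\frac{\min\{4^k,\log m\}}{16k^2}\;\le\; c(k,m)\;\le\; O\!\left(k^4\log^3(2k)\right)\cdot\min\{4^k,\log m\}.
$$
Thus the necessary factor first grows with the market and then stops growing. The lower bound holds with unit wages, so it also applies to ordinary quotas.

The choice functions of [1] cannot give such a bound, even for $k=2$. Instead, we let hospitals make random offers, determined by a fixed point, and give each hospital backups for the offers that are likely to displace it. We introduce a condition on these offers, called *resilience*, under which they can be rounded so that every hospital changes its offer at most once. The subsidy pays for reserve doctors, who would otherwise join blocking coalitions elsewhere. Two constructions of resilient offers give the two terms in the minimum.

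Let us relate this to earlier work. Nguyen and Vohra [3] obtain near-feasible stable matchings with couples by rounding a fractional solution. This approach has been extended to linear objectives under multidimensional knapsack constraints [4] and to committee preferences [5]. These results restrict the form of the preferences. Csáji [6] treats stable hypergraph matching by perturbing vertex capacities, which in our setting would include the capacities of doctors. Kawase and Iwasaki [7] keep budgets exact and relax the hospitals' utility comparisons. Complementarities can also be handled with a continuum of workers and continuous choice [8], or under total unimodularity [9]. The closest in spirit is the work of Jiang, Munagala, and Wang [10] on committee selection, where a constant-factor budget gap yields stability for arbitrary monotone preferences. There, the selected candidates are shared by all voters, whereas hospitals compete for doctors. We know of no earlier bound of our kind for finite matching markets.

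We borrow several tools: the rounding theorem of Lenstra, Shmoys, and Tardos [11], the lopsided local lemma [12] with the conditional estimate of [13], and the set-pair method of Bollobás and Tuza [14, 15]. Our use of the local lemma resembles its use for independent transversals [16]. The lower bound for two hospitals rests on a hypergraph of Balodis et al. [17].

Section 2 defines the model, and Section 3 gives the negative results. Section 4 introduces resilience. Section 5 proves the upper bounds and examines two special cases, and Section 6 concludes.

## 2 Preliminaries

A market $(D,H,X,\succ_D,\succsim_H,B_H)$ has finite sets of doctors $D$, hospitals $H$, and contracts $X$. A contract $x=(d,h,w)$ has a doctor $x_D=d$, a hospital $x_H=h$, and a wage $x_W=w\in(0,B_h]$, where $B_h$ is the budget of $h$. For $Y\subseteq X$, let $Y_d$ and $Y_h$ be the contracts in $Y$ involving $d$ and $h$, respectively. Let $w(Y)$ be the total wage of $Y$ and $\mathbf 1_Y$ its indicator vector. We write $\log$ for $\log_2$.

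Each doctor has a strict order $\succ_d$ on $X_d\cup\{\emptyset\}$. We delete all contracts that their doctors rank below $\emptyset$. A *matching* is a set of contracts with at most one contract per doctor. Each hospital has a complete and transitive preference $\succsim_h$ on the family $\mathcal X_h$ of matchings contained in $X_h$. **Throughout, preferences are monotone:** $Y'\succsim_h Y$ whenever $Y\subseteq Y'\in\mathcal X_h$.

A contract $x'$ *beats* $x$ if they have the same doctor and she strictly prefers $x'$. A set $Y$ beats $x$ if one of its members does, and ${\downarrow}Y$ denotes the set of contracts that $Y$ beats. We say that $Y$ *hits* $Y'$ if $Y'\cap{\downarrow}Y\neq\emptyset$. A set $Y\in\mathcal X_h$ *blocks* a matching $M$ if $Y\succ_h M_h$ and $M$ does not hit $Y$.

**Definition 1** ($B'_H$-stability [1]). A matching $M$ is *$B'_H$-stable* if, for every $h$, we have $w(M_h)\le B'_h$ and no $Y\in\mathcal X_h$ with $w(Y)\le B'_h$ blocks $M$.

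**Definition 2** (Team-stability). A *team* of $h$ is a possibly empty set $T\in\mathcal X_h$ with $w(T)\le B_h$. A matching $M$ is *team-stable* if no team blocks it. Its *inflation* is $\max_h w(M_h)/B_h$.

A $B'_H$-stable matching with $B'_H\ge B_H$ is team-stable. Giving every doctor her favorite contract is also team-stable, but may have huge inflation.

We assume that there are at most $m$ hospitals and that every team has at most $k$ contracts, where $k\ge1$. Let $c(k,m)$ be the supremum, over all such markets, of the least inflation of a team-stable matching.

Fix a strict ranking of the teams of each hospital that refines its preference. For $A\subseteq X$, let $\mathrm{Best}_h(A)$ be the highest-ranked team of $h$ contained in $A$. Then
$$
\mathrm{Best}_h(A)\subseteq A'\subseteq A\quad\Longrightarrow\quad \mathrm{Best}_h(A')=\mathrm{Best}_h(A).\tag{1}
$$

## 3 Impossibility and Lower Bounds

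We first show that Definition 1 admits no general bound. The proof pads a standard two-firm example (see [8, 9]) so that it survives any bounded increase of the budgets.

**Theorem 1.** *For every integer $N\ge2$, there is a market with two hospitals, unit wages, budgets $2$, and monotone submodular utilities that has no $B'_H$-stable matching whenever $2\le B'_h\le N$ for both hospitals.*

*Proof.* Doctor $a$ prefers $h_1$ to $h_2$, and doctor $b$ prefers $h_2$ to $h_1$. Each hospital also has $N$ private doctors with no other contract. Hospital $h_i$ values a set $Y$ of doctors at
$$(4N+10)|Y|-2|Y|^2+\gamma_i(Y\cap\{a,b\}),$$
where $\gamma_i$ is as follows.

| | $\emptyset$ | $\{a\}$ | $\{b\}$ | $\{a,b\}$ |
|---|---|---|---|---|
| $\gamma_1$ | $0$ | $-1$ | $-1$ | $1$ |
| $\gamma_2$ | $0$ | $2$ | $1$ | $-1$ |

Every marginal value is at least $1$, and every second difference is at most $-4+3$. Hence the utilities are strictly increasing and submodular.

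Suppose that $M$ is $B'_H$-stable. Hospital $h_i$ employs exactly $\lfloor B'_{h_i}\rfloor$ doctors, since otherwise it could add a private doctor. Any subset of $\{a,b\}$ can be padded to this size with private doctors. So the subset employed by $h_i$ maximizes $\gamma_i$ among those whose contracts with $h_i$ are not beaten by $M$.

In particular, $h_1$ employs both of $a,b$ or neither. If it employs both, then $h_2$ blocks using $b$. If it employs neither, then $h_2$ employs $a$ but not $b$, and $h_1$ blocks using $a$ and $b$. ∎

We therefore turn to team-stability. The next example shows that the conditions of [1] do not yield a choice function with bounded spending.

**Example 1.** A hospital has unit wages and budget $2$. Its utility is $1$ if it employs one of the pairs $\{a_i,b_i\}$, $i=1,\dots,N$, and $0$ otherwise. Compatibility [1] requires the chosen set to be at least as good as every team on offer. Hence $a_i$ is chosen from $\{a_1,\dots,a_N,b_i\}$. By substitutability, $a_i$ is also chosen from the subset $\{a_1,\dots,a_N\}$. This holds for every $i$, so the hospital chooses all $N$ of these doctors.

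Some large inflation is unavoidable by any method.

**Theorem 2.** *For integers $k,\ell$ with $2\le\ell\le\binom{2k-2}{k-1}$, there is a market with unit wages, budgets $k$, and fewer than $2\ell^\ell$ hospitals in which every team-stable matching gives some hospital at least $\ell$ doctors.*

The proof is given in Appendix A.

## 4 New Condition: Resilience

Suppose that hospital $h$ gives up a set $R_h$ of contracts and takes its best remaining team. It cannot block if the final matching beats every contract in $R_h$. We first show that it is enough to beat these contracts fractionally.

A vector $\xi\in\mathbb R_+^X$ *covers* a contract $x$ if $\sum_{x'\text{ beats }x}\xi(x')\ge1$. It covers a set if it covers every member. Its load on hospital $g$ is
$$\mathrm{load}_g(\xi)=\sum_{x\in X_g}\xi(x)\,x_W/B_g.$$

We use the following theorem of [11]. Suppose that jobs are fractionally assigned to eligible machines, and that each job has a machine-dependent size of at most $1$ on each eligible machine. Then there is an integral assignment to eligible machines that increases each machine's load by at most $1$.

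**Lemma 1.** *For each $h$, let $R_h\subseteq X_h$ and $T_h=\mathrm{Best}_h(X\setminus R_h)$. Put $R=\bigcup_hR_h$ and $T=\bigcup_hT_h$. If $T\cup R$ does not hit $T$ and $\xi$ covers $R$, then there is a team-stable matching of inflation at most $2+\max_g\mathrm{load}_g(\xi)$.*

*Proof.* Since $T$ does not hit itself, it is a matching. The set $R$ is disjoint from $T$ and does not hit it. So every doctor in $T$ prefers her contract in $T$ to all her contracts in $R$.

Consider any other doctor who has a contract in $R$. Call her contracts that beat her favorite one in $R$ *eligible*. They have $\xi$-mass at least $1$. Scale this mass down to $1$ and, at each hospital, move it to her cheapest eligible contract. The rounding theorem now gives each such doctor an eligible contract, at a total cost of at most $(\mathrm{load}_g(\xi)+1)B_g$ to hospital $g$.

Add these contracts to $T$ to obtain $M$. It has the stated inflation and beats every contract in $R$. A team $T'$ of $h$ that $M$ does not hit therefore avoids $R_h$, and so $M_h\succsim_hT_h\succsim_hT'$. ∎

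It remains to choose teams that do not hit one another. Fix
$$
\lambda=8\ln(32k),\qquad \delta=\frac1{64k\lambda},\qquad \varepsilon=\delta^3,\qquad \eta=k\varepsilon,\qquad \tau=\frac{\eta}{\delta}.
$$
Note that $\eta\le\tau\le\delta$, that $\eta\le\delta^2$, and that $1/\varepsilon=O(k^3\log^3(2k))$.

An *offer system* gives each hospital $h$ a finite set $V_h$ of *offers* and a subset $P_h$ of *primary* offers. Let $V$ be the disjoint union of the sets $V_h$. Each offer $v\in V_h$ has a weight $\pi_v>0$, a team $T_v$ of $h$, and a *waiver* $Z_v\subseteq X_h$. We write $\pi(W)$ for the total weight of a set $W$ of offers.

An offer $u$ *hits* an offer $v$ if $T_u$ hits $T_v$; no offer hits itself. An offer $u\notin V_h$ *threatens* $h$ if the primary offers of $h$ that it hits have total weight greater than $\delta$.

**Definition 3** (Resilience). An offer system is *resilient* if the following hold.

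- **(R1)** For every offer $v$ and every $x\in T_v$, the offers whose teams beat $x$ have total weight at most $\varepsilon$.
- **(R2)** No waiver hits the team of any offer.
- **(R3)** For every $h$, we have $1/4\le\pi(P_h)\le1$, and $T_a=\mathrm{Best}_h(X\setminus Z_a)$ for all $a\in P_h$.
- **(R4)** Whenever $u$ threatens $h$, there is a set of *backups* $Q(u,h)\subseteq V_h$ with $1/4\le\pi(Q(u,h))\le1$ such that $T_v=\mathrm{Best}_h(X\setminus(Z_v\cup{\downarrow}T_u))$ for all $v\in Q(u,h)$.

In particular, $u$ hits no offer in $Q(u,h)$. Condition (R1) directly limits the weight of the offers that hit a given offer. It also limits the weight that a given offer hits, except at $k$ hospitals.

**Lemma 2.** *Suppose that (R1) holds and that $\pi(P_h)\le1$ for all $h$.*

*(a) The offers that hit a given offer have total weight at most $\eta$.*

*(b) For each offer $u$, there is a set $O(u)$ of at most $k$ hospitals such that the offers hit by $u$ at hospitals outside $O(u)$ have total weight at most $\eta$.*

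*(c) Each offer threatens at most $k$ hospitals. The offers that threaten a given hospital have total weight at most $\tau$.*

*Proof.* For (a), sum (R1) over the contracts of the team.

For (b), consider each doctor $d$ in $T_u$. Let $x^d$ be her least preferred contract among those that occur in the team of some offer, and let $O(u)$ consist of the hospitals of these contracts. An offer hit by $u$ at a hospital outside $O(u)$ contains a contract of one of these doctors $d$. That contract differs from $x^d$ and hence beats it. Now apply (R1) to each $x^d$.

For (c), since $\eta\le\delta$, the offer $u$ threatens only hospitals in $O(u)$. By (a), the sum of $\pi_u\pi_a$ over all pairs with $a\in P_h$ and $u$ hitting $a$ is at most $\eta$. Each threat $u$ contributes more than $\delta\pi_u$ to this sum. ∎

**Lemma 3.** *For a resilient offer system, there is a random set $S\subseteq V$ such that*
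$$
\Pr[W\subseteq S]\le\prod_{v\in W}2\lambda\pi_v\qquad\text{for all }W\subseteq V,\tag{2}
$$
*and every outcome has the following properties.*

1. *$S$ meets every $P_h$.*
2. *If $u\in S$ threatens $h$, then $S$ meets $Q(u,h)$.*
3. *If $u\in S\setminus V_h$ hits some $a\in S\cap P_h$, then $u$ threatens $h$.*
4. *If $u\in S$ threatens $h$ and $v\in S\cap Q(u,h)$, then no offer in $S$ hits $v$.*

*Proof.* Select each offer $v$ independently with probability $1-e^{-\lambda\pi_v}\le\lambda\pi_v$. For disjoint $W,N\subseteq V$, the *pattern* $(W,N)$ is the event that all of $W$ and none of $N$ is selected. Put
$$
\mu(W,N)=e^{-\lambda\pi(N)/2}\prod_{v\in W}2\lambda\pi_v.
$$
The violations of the four properties are the following *bad* patterns:

1. $(\emptyset,P_h)$;
2. $(\{u\},Q(u,h))$, where $u$ threatens $h$;
3. $(\{u,a\},\emptyset)$, where $u\notin V_h$ hits $a\in P_h$ but does not threaten $h$;
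4. $(\{u,v,u'\},\emptyset)$, where $u$ threatens $h$, $v\in Q(u,h)$, and $u'$ hits $v$.

The three offers in type 4 are distinct, because $u\notin V_h$ and neither $u$ nor $v$ hits $v$.

Fix an offer $s$. We sum $\mu/(2\lambda\pi_s)$ over the bad patterns with $s\in W$, using Lemma 2.

- Type 2 contributes at most $ke^{-\lambda/8}=1/32$.
- Type 3 contributes at most $2\lambda\eta$ with $s=a$, and at most $2\lambda(k\delta+\eta)$ with $s=u$. The total is at most $4\lambda k\delta=1/16$.
- Type 4 contributes at most $4\lambda^2k\eta$ with $s=u$, and at most $4\lambda^2\tau\eta$ with $s=v$. With $s=u'$, each hospital in $O(s)$ contributes at most $4\lambda^2\tau$, and all other hospitals together contribute at most $4\lambda^2\tau\eta$. The total is at most $16\lambda^2k\tau=1/256$.

These contributions add up to less than $1/8$. The bad patterns with $s\in N$ have total $\mu$-value at most $e^{-\lambda/8}(1+2\lambda\tau)$. Thus, summing over bad patterns,
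$$
\sum_{s\in W}\mu(W,N)\le\frac{\lambda\pi_s}{4},\qquad \sum_{s\in N}\mu(W,N)\le\frac14.\tag{3}
$$
Every bad pattern has $\mu\le1/2$. For types 1 and 2 this follows from (3). For types 3 and 4, the value is at most $4\lambda^2\eta$ and $8\lambda^3\tau\eta$, respectively.

We now carry out the induction of the lopsided local lemma [12, 13]. For a family $\mathcal B$ of bad patterns, let $\overline{\mathcal B}$ be the event that none of them occurs. We claim that $\Pr[\overline{\mathcal B}]>0$ and that $\Pr[C\mid\overline{\mathcal B}]\le\mu(C)$ for every pattern $C=(W,N)$. This is clear for $\mathcal B=\emptyset$. For larger $\mathcal B$, positivity follows from the inductive hypothesis and $\mu\le1/2$.

Let $\mathcal B_1$ consist of the members of $\mathcal B$ that disagree with $C$ about some offer, and let $\mathcal B_2=\mathcal B\setminus\mathcal B_1$. Overwriting a sample on $W\cup N$ so that $C$ holds produces the conditional distribution given $C$. It destroys no pattern of $\mathcal B_2$. Hence $\Pr[\overline{\mathcal B_2}\mid C]\le\Pr[\overline{\mathcal B_2}]$, or equivalently $\Pr[C\mid\overline{\mathcal B_2}]\le\Pr[C]$. The chain rule, the inductive hypothesis, and (3) give
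$$
\Pr[\overline{\mathcal B_1}\mid\overline{\mathcal B_2}]\ge\prod_{B\in\mathcal B_1}(1-\mu(B))\ge\prod_{B\in\mathcal B_1}e^{-2\mu(B)}\ge e^{-|W|/2-\lambda\pi(N)/2}.
$$
Therefore $\Pr[C\mid\overline{\mathcal B}]\le\Pr[C]\,e^{|W|/2+\lambda\pi(N)/2}\le\mu(C)$, which proves the claim.

Let $S$ be the selected set conditioned on avoiding all bad patterns. The claim with $N=\emptyset$ gives (2). ∎

We can now derive team-stability from resilience.

**Theorem 3.** *Consider a resilient offer system and any outcome $S$ from Lemma 3. There are offers $z_h\in V_h$, one for each hospital, such that:*

*(i) $z_h\in P_h$, or $z_h\in Q(u_h,h)$ for some $u_h\in S$ that threatens $h$;*

*(ii) for every $\xi$ that covers $\bigcup_hZ_{z_h}$, there is a team-stable matching of inflation at most $4+\max_g\mathrm{load}_g(\xi)$.*

*Proof.* Initially, choose $z_h\in S\cap P_h$ for each $h$, and call these offers *active*. An active offer remains active throughout.

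Suppose that $h$ has not yet switched and an active offer $u$ hits $z_h$. The only active offer of $h$ is $z_h$, so $u\notin V_h$. By properties 3 and 2 of Lemma 3, $u$ threatens $h$ and there is some $v\in S\cap Q(u,h)$. Let $h$ *switch*: set $u_h=u$ and $z_h=v$, and activate $v$. Repeat this step as long as possible.

Each hospital switches at most once, and (i) holds. At the end, no active offer hits any $z_h$. This follows from termination if $h$ has not switched, and from property 4 if it has.

Put $R_h=Z_{z_h}$ if $h$ has not switched, and $R_h=Z_{z_h}\cup(X_h\cap{\downarrow}T_{u_h})$ otherwise. By (R3) and (R4), $T_{z_h}=\mathrm{Best}_h(X\setminus R_h)$. The final teams do not hit one another, and by (R2) no waiver hits them. If ${\downarrow}T_{u_h}$ hit a final team, then so would $T_{u_h}$, which is impossible because $u_h$ is active.

Finally, add the indicator vectors of all active teams to $\xi$. The result covers $\bigcup_hR_h$, and each load rises by at most $2$. Lemma 1 gives (ii). ∎

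## 5 Team-Stable Matchings with Bounded Inflation

We now construct resilient offer systems whose waivers have cheap covers. A contract should be waived when there is enough demand for better contracts of the same doctor. Since demand itself depends on the waivers, we use a fixed point.

Let $J$ be a finite set of *levels*. For $\sigma\in[0,1]^{J\times X}$ and $Z\subseteq X_h$, let
$$
p_{h,j}(Z)=\prod_{x\in Z}\sigma_j(x)\prod_{x\in X_h\setminus Z}(1-\sigma_j(x)).
$$
For each $h$ and $j$, this is a probability distribution over waivers.

**Lemma 4.** *Let the pressures $q_j(x)$, for $j\in J$ and $x\in X$, be continuous real functions of $\sigma$. Then there is a $\sigma$ at which:*

*(a) if $\sigma_j(x)<1$, then $q_j(x)<2$;*

*(b) if $\sigma_j(x)>0$, then $q_j(x)>1$, or $q_i(x')>1$ for some $i\in J$ and some $x'$ that beats $x$;*

*(c) if $\sigma_j(x)>0$ and $x$ beats $x''$, then $\sigma_i(x'')=1$ for all $i\in J$.*

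*Proof.* Number the contracts by $n(x)\in\{1,\dots,|X|\}$ so that each contract has a larger number than all those it beats. Let $\psi_x:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $1+(n(x)-1)/|X|$, and equal to $1$ from $1+n(x)/|X|$ onward. Let $\hat q_j(x)$ be the maximum of $q_j(x)$ and of all $q_i(x')$ with $i\in J$ and $x'$ beating $x$.

Brouwer's theorem gives a $\sigma$ with $\sigma_j(x)=\psi_x(\hat q_j(x))$ for all $j$ and $x$. Parts (a) and (b) are immediate. In the situation of (c),
$$
\hat q_i(x'')\ge\hat q_j(x)>1+\frac{n(x)-1}{|X|}\ge1+\frac{n(x'')}{|X|},
$$
so $\sigma_i(x'')=1$. ∎

In each construction below, the list of offers does not depend on $\sigma$. An offer $v$ of $h$ at level $j$ has weight $p_{h,j}(Z_v)$, and its team avoids $Z_v$. After applying Lemma 4, we delete the offers of weight zero. Then (a) applies to every contract in a team, (b) applies to every contract in a waiver, and (c) implies (R2).

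### 5.1 A Bound Independent of the Market Size

Our first construction prepares a backup for the loss of any $k$ doctors. For $E\subseteq D$, let $X_E=\bigcup_{d\in E}X_d$. Define
$$
\mathcal F_h(Z)=\{\mathrm{Best}_h(X\setminus(Z\cup X_E)) : E\subseteq D,\ |E|\le k\}.
$$
A standard set-pair argument [14, 15] shows that this family is small.

**Lemma 5.** $|\mathcal F_h(Z)|\le4^k$.

*Proof.* For each $T\in\mathcal F_h(Z)$, fix a set $E_T$ that produces it. Choose $C\subseteq D$ uniformly at random. The event that $C$ contains $E_T$ but no doctor of $T$ has probability at least $4^{-k}$. If $T$ is ranked above $T'$, then $E_{T'}$ contains a doctor of $T$. Hence these events are pairwise disjoint. ∎

A rival may also beat some, but not all, of a doctor's contracts with $h$. To handle this, let $\bar x$ be the favorite contract of $x_D$ with hospital $x_H$, and put $\bar T=\{\bar x:x\in T\}$.

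Use a single level. Give $h$ an offer with waiver $Z$ and team $T$ for every $Z\subseteq X_h$ and $T\in\mathcal F_h(Z)$. The primary offers are those with $T=\mathrm{Best}_h(X\setminus Z)$. Let $\bar y(x)$ be the total weight of the offers $v$ for which $\bar T_v$ beats $x$. Apply Lemma 4 with $q(x)=2\bar y(x)/\varepsilon$.

**Lemma 6.** *This system is resilient. The vector $\xi=(2/\varepsilon)\sum_v\pi_v\mathbf 1_{\bar T_v}$ covers all its waivers, and $\mathrm{load}_g(\xi)\le2k4^k/\varepsilon$ for every $g$.*

*Proof.* Every contract $x$ in the team of an offer satisfies $\bar y(x)<\varepsilon$. If $T_v$ beats $x$, then so does $\bar T_v$, and (R1) follows. We have already obtained (R2), and (R3) holds with $\pi(P_h)=1$.

For (R4), suppose that $u$ threatens $h$. Let $E$ consist of the doctors in $T_u$ all of whose contracts with $h$ are beaten by $T_u$. For each waiver $Z$ of $h$, take the offer with team $\mathrm{Best}_h(X\setminus(Z\cup X_E))$. These *candidates* have total weight $1$.

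Suppose that $T_u$ beats a contract $x$ of a candidate. Since $x_D\notin E$, it does not beat $\bar x$, and so $\bar x$ beats $x$. Every offer of $h$ involving $x_D$ is therefore counted in $\bar y(x)<\varepsilon$. At most $k$ doctors arise in this way, so the candidates hit by $u$ have total weight at most $k\varepsilon$.

Let $Q(u,h)$ consist of the remaining candidates. Its weight lies between $1-k\varepsilon$ and $1$. Since $X_h\cap X_E\subseteq{\downarrow}T_u$, property (1) gives (R4).

If $x'$ beats $x$, then $\bar y(x)\ge\bar y(x')$. By Lemma 4(b), every waived contract $x$ thus has $\bar y(x)>\varepsilon/2$ and is covered by $\xi$. Finally, $\pi(V_g)\le4^k$ by Lemma 5, and $w(\bar T_v)\le kB_g$ for $v\in V_g$. ∎

Lemma 6 and Theorem 3 give our first bound.

**Theorem 4.** *Every market with monotone preferences and teams of size at most $k$ has a team-stable matching of inflation at most $4+2k4^k/\varepsilon=O(4^kk^4\log^3(2k))$.*

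### 5.2 A Bound Logarithmic in the Number of Hospitals

Our second construction prepares only for threats that have positive weight. Each level of backups halves an upper bound on the weight of the unanswered threats.

Let $L=\lceil\log m\rceil+1$ and $J=\{0,\dots,L\}$. For every $j\in J$ and $Z\subseteq X_h$, give $h$ an offer at level $j$ with waiver $Z$ and team $\mathrm{Best}_h(X\setminus Z)$. The primary offers are those at level $0$.

Let $y(x)$ be the total weight of the offers whose teams beat $x$. Let $\alpha_{h,j}(u)$ be the total weight of the level-$j$ offers of $h$ that $u$ hits. We track the unanswered threats by
$$
\nu_{h,1}(u)=\pi_u\min\{1,\alpha_{h,0}(u)/\delta\},\qquad
\nu_{h,j+1}(u)=\nu_{h,j}(u)\min\{1,2\alpha_{h,j}(u)\}\quad(1\le j\le L),
$$
and we set $\nu_{h,j}=0$ for $j>L+1$. For $x\in X_h$, put $e_0(x)=0$ and
$$
e_j(x)=8k\,2^j\sum_{u:\,T_u\text{ beats }x}\nu_{h,j}(u)\qquad(1\le j\le L).
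$$
All these quantities are continuous in $\sigma$. Apply Lemma 4 with
$$q_j(x)=\max\{2y(x)/\varepsilon,\ e_j(x)\}.$$
Conditions (R1)–(R3) hold, so Lemma 2 applies to the resulting system.

**Lemma 7.** *We have $\sum_u\nu_{h,j}(u)\le2^{-j}$ for all $h$ and $j\ge1$. Discarding every offer $u$ with $\nu_{h,L+1}(u)=\pi_u$ for some $h$ leaves a resilient system.*

*Proof.* For $j=1$, Lemma 2(a) bounds the sum by $\eta/\delta\le1/2$. For $1\le j\le L$, every contract $x$ in a level-$j$ team has $e_j(x)<2$. Summing over the level-$j$ offers $v$ of $h$, we get
$$
\sum_u\nu_{h,j+1}(u)\le2\sum_v\pi_v\sum_{u\text{ hits }v}\nu_{h,j}(u)\le2k\cdot\frac{2}{8k\,2^j}=2^{-j-1}.
$$
The discarded offers thus have total weight at most $m2^{-L-1}\le1/4$, and (R1)–(R3) remain true.

Suppose that $u$ threatens $h$ in the remaining system. Then $\nu_{h,1}(u)=\pi_u$. Since $u$ was not discarded, there is a least level $j=j(u,h)\in\{1,\dots,L\}$ with $\alpha_{h,j}(u)\le1/2$. Let $Q(u,h)$ consist of the remaining level-$j$ offers of $h$ that $u$ does not hit. Its weight lies between $1/2-1/4$ and $1$, and (1) gives (R4). ∎

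From now on, threats refer to the remaining system, while $V$, $y$, $\nu$, and $e$ keep their meanings from before the discarding. If $j(u,h)=j$, then $\nu_{h,j}(u)=\pi_u$. Hence
$$
\pi(\{u: u\text{ threatens }h\text{ and }j(u,h)=j\})\le2^{-j}.\tag{4}
$$

We will pay for part of a backup's waiver only when the corresponding threat is selected.

**Lemma 8.** *For some outcome $S$ of Lemma 3 in the remaining system, the waivers of the offers $z_h$ in Theorem 3 have a cover whose loads are all $O(k^3\log^3(2k)\cdot L)$.*

*Proof.* Suppose that $z_h$ is at level $j$ and $x\in Z_{z_h}$. Recall that $y(x)\ge y(x')$ whenever $x'$ beats $x$. By Lemma 4(b), one of three cases holds.

**Case 1: $y(x)>\varepsilon/2$.** The vector $(2/\varepsilon)\sum_{v\in V}\pi_v\mathbf 1_{T_v}$ covers all such contracts. Its loads are at most $2(L+1)/\varepsilon$.

**Case 2: $e_i(x')>1$ for some $i\ge1$ and some $x'$ that beats $x$.** For each hospital $g$, level $i\ge1$, and doctor $d$, place one unit on the favorite contract of $d$ among those in $X_g$ with $e_i>1$, if she has one. This covers all contracts in Case 2.

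For fixed $g$ and $i$, each doctor who receives a unit occurs in offers of total $\nu_{g,i}$-mass greater than $2^{-i}/(8k)$. Every offer has at most $k$ doctors, so Lemma 7 allows at most $8k^2$ such doctors. The loads are therefore at most $8k^2L$.

**Case 3: $e_j(x)>1$.** Here $j\ge1$, so $j=j(u_h,h)$ for a threat $u_h\in S$. Put $r=\lceil\log(16k)\rceil$ and define the nonnegative vector
$$
\zeta_{h,j}=16k\,2^j\sum_{v\in V}\bigl(\nu_{h,j}(v)-\nu_{h,j+r}(v)\bigr)\mathbf 1_{T_v}.
$$
By Lemma 7, its mass on the contracts that beat $x$ is at least $2e_j(x)-16k2^{-r}>1$, and its loads are at most $16k$. Let $\zeta^u$ be the sum of $\zeta_{h,j(u,h)}$ over the hospitals $h$ that $u$ threatens. Then $\sum_{u\in S}\zeta^u$ covers all contracts in Case 3.

It remains to bound the loads of this vector. Fix $g$ and put $b_g(u)=\mathrm{load}_g(\zeta^u)/(16k^2)$. By Lemma 2(c), $0\le b_g(u)\le1$. Telescoping and Lemma 2(b), respectively, give
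$$
\sum_{j=1}^L\bigl(\nu_{h,j}(v)-\nu_{h,j+r}(v)\bigr)\le r\,\nu_{h,1}(v),\qquad \sum_h\nu_{h,1}(v)\le(k+\tau)\pi_v\le2k\pi_v.
$$
Together with (4) and $\pi(V_g)=L+1$, these imply
$$
\sum_u\pi_ub_g(u)\le\frac1{16k^2}\sum_{h}\sum_{j=1}^L2^{-j}\,\mathrm{load}_g(\zeta_{h,j})\le\frac rk\sum_{v\in V_g}\sum_h\nu_{h,1}(v)\le2r(L+1).
$$
Now use $2^b\le1+b$ for $b\in[0,1]$, expand the product, and apply (2):
$$
\mathbb E\Bigl[2^{\sum_{u\in S}b_g(u)}\Bigr]\le\mathbb E\prod_{u\in S}(1+b_g(u))\le\prod_u\bigl(1+2\lambda\pi_ub_g(u)\bigr)\le e^{4\lambda r(L+1)}.
$$
Summing over the hospitals shows that some outcome satisfies
$$\sum_{u\in S}b_g(u)\le\log m+6\lambda r(L+1)\qquad\text{for all }g.$$
For this outcome, the loads in Case 3 are $O(k^2\log^2(2k)\cdot L)$. Adding the three vectors completes the proof. ∎

Lemma 8 and Theorem 3 give our second bound.

**Theorem 5.** *Every market with monotone preferences, teams of size at most $k$, and at most $m$ hospitals has a team-stable matching of inflation $O(k^3\log^3(2k)\log(2m))$.*

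The two upper bounds match Theorem 2 up to a factor polynomial in $k$.

**Theorem 6.** *Let $k\ge1$, $m\ge2$, and $\Lambda=\min\{4^k,\log m\}$. Then*
$$\frac{\Lambda}{16k^2}\le c(k,m)\le O\!\left(k^4\log^3(2k)\right)\cdot\Lambda.$$

*Proof.* The upper bound follows from Theorems 4 and 5. For the lower bound, put $\ell=\lfloor\Lambda/(8k)\rfloor$. If $\ell<2$, the claimed bound is below $1$, and a single desirable contract of wage $B_h$ forces inflation $1$.

Otherwise, $\ell\le4^k/(8k)\le\binom{2k-2}{k-1}$ and $2\ell^\ell\le2\cdot4^{k\ell}\le2m^{1/4}\le m$. Theorem 2 gives $c(k,m)\ge\ell/k\ge\Lambda/(16k^2)$. ∎

### 5.3 Two Special Cases

First, suppose that the number of hospitals is fixed. We can then determine the dependence on $k$ up to logarithms.

We use the following result of Balodis et al. [17, Sections 3 and 5.3], obtained in their work on the Alon–Saks–Seymour problem. For every large prime power $n$, there is a hypergraph with pairwise intersecting edges of size $O(n\log n)$, together with a two-coloring of its vertices, such that every monochromatic set meeting all edges has size $\Omega(n^2)$.

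**Theorem 7.** *For all $k,m\ge2$, we have $\Omega(k/\log^2k)\le c(k,m)\le4km+2$.*

*Proof.* For the upper bound, use a single level. Give $h$ one offer for each waiver $Z\subseteq X_h$, with team $\mathrm{Best}_h(X\setminus Z)$. Define $y$ as in Section 5.2, and apply Lemma 4 with $q(x)=4km\,y(x)$. The vector $4km\sum_v\pi_v\mathbf 1_{T_v}$ covers all waivers and has loads at most $4km$.

Let each hospital independently draw one offer according to the weights. Every contract in a team has $y<1/(2km)$, so a hospital's draw is hit by another draw with probability at most $1/(2m)$. Hence some outcome has no hits. By (R2), Lemma 1 applies to the waivers drawn in this outcome.

For the lower bound, let $k$ be large. Take the above hypergraph with $n=\Theta(k/\log k)$ a power of two, chosen so that all edges have size at most $k$. Its vertices are the doctors, and the two colors are the hospitals. Each doctor has a unit-wage contract with both hospitals and prefers the one of her own color. Each hospital has budget $k$. Its utility is $1$ if its doctors include an edge, and $0$ otherwise.

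Since edges intersect, some hospital has utility $0$ in any matching. In a team-stable matching, every edge must then contain a doctor who is employed by the other hospital and prefers it. These doctors form a monochromatic set meeting all edges. The other hospital therefore employs $\Omega(k^2/\log^2k)$ doctors. ∎

Second, call a market *team-generated* if every $Y\in\mathcal X_h$ contains a team $T$ with $T\sim_hY$. This describes a hospital that puts only one affordable team to work, however many doctors it holds. The ranking of the teams may still be any monotone one. In this case, restricting the budget of a blocking coalition is unnecessary.

**Theorem 8.** *In a team-generated market, every team-stable matching $M$ is $B'_H$-stable for $B'_h=\max\{B_h,w(M_h)\}$. On this class, the bounds of Theorems 4–7 therefore hold for the worst-case factor $\max_hB'_h/B_h$ needed to obtain a $B'_H$-stable matching with $B'_H\ge B_H$.*

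*Proof.* If $Y$ blocks $M$, then so does a team $T\subseteq Y$ with $T\sim_hY$. This proves the first assertion and transfers the upper bounds. The lower bounds transfer because the markets used for them are team-generated, and $B'_H$-stability with $B'_H\ge B_H$ implies team-stability. ∎

## 6 Conclusion

We have examined how far budgets must be exceeded when hospitals have arbitrary monotone preferences. If deviating hospitals may spend the extra money, no bounded factor suffices in general. If the money supports only the recommended matching, the worst-case factor is $\min\{4^k,\log m\}$, up to factors polynomial in the team size $k$.

Our constants are large, and the polynomial gap in Theorem 6 remains open. The proofs use Brouwer's theorem, and they provide neither a polynomial-time algorithm nor strategy-proofness. It would be interesting to know whether a team-stable matching of bounded inflation can be computed efficiently, already for $k=2$.

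## References

[1] Y. Kawase and A. Iwasaki. Near-feasible stable matchings with budget constraints. *IJCAI*, 2017. Full version: arXiv:1705.07643.

[2] J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review*, 95, 2005.

[3] T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review*, 108, 2018.

[4] H. Nguyen, T. Nguyen, and A. Teytelboym. Stability in matching markets with complex constraints. *Management Science*, 67, 2021.

[5] H. Song, T. Nguyen, and Y.-S. Lin. Matching with committee preferences. arXiv:2602.19009, 2026.

[6] G. Csáji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

[7] Y. Kawase and A. Iwasaki. Approximately stable matchings with budget constraints. *AAAI*, 2018.

[8] Y.-K. Che, J. Kim, and F. Kojima. Stable matching in large economies. *Econometrica*, 87, 2019.

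[9] C. Huang. Stable matching: An integer programming approach. *Theoretical Economics*, 18, 2023.

[10] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[12] P. Erdős and J. Spencer. Lopsided Lovász local lemma and Latin transversals. *Discrete Applied Mathematics*, 30, 1991.

[13] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 58, 2011.

[14] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

[15] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 1987.

[16] N. Alon. The linear arboricity of graphs. *Israel Journal of Mathematics*, 62, 1988.

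[17] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021. arXiv:2102.08348.

## Appendix A. Proof of Theorem 2

We begin with a set-pair system built by Pascal's recursion. A *$(p,q)$-ladder* is a sequence of pairs of sets $(A_i,C_i)$ with $|A_i|\le p$, $|C_i|\le q$, and
$$
A_i\cap C_j\ne\emptyset\iff i>j.\tag{5}
$$
There is such a ladder of length $\binom{p+q}{p}$. If $p=0$ or $q=0$, take the single pair $(\emptyset,\emptyset)$. Otherwise, place a $(p,q-1)$-ladder before a $(p-1,q)$-ladder on a disjoint ground set. Then add one common new element to every $C_i$ of the first part and every $A_i$ of the second. The result satisfies (5).

Take the first $\ell$ pairs of a $(k-1,k-1)$-ladder, and let $U$ be its ground set.

**The market.** The hospitals are the nodes of a complete $\ell$-ary tree whose leaves have height $0$ and whose root has height $\ell$. There are fewer than $2\ell^\ell$ nodes. All wages are $1$ and all budgets are $k$.

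Each leaf $h$ has its own group of doctors, consisting of a copy $U^h$ of $U$ and further doctors $b_1^h,\dots,b_\ell^h$. Let $A_i^h,C_i^h\subseteq U^h$ be the copies of $A_i,C_i$. The doctors' preferences are as follows.

- A doctor in $U^h$ has a contract with $h$. She also has one with the ancestor of $h$ at height $i$ whenever she belongs to $A_i^h$. She prefers hospitals that are higher in the tree.
- Doctor $b_i^h$ has contracts with $h$ and with its ancestor at height $i$. She prefers $h$.

The hospitals' utilities are as follows.

- A hospital at height $i\ge1$ has utility $1$ if it employs all of $A_i^h\cup\{b_i^h\}$ for some leaf $h$ below it. Otherwise its utility is $0$.
- A leaf $h$ has utility $\ell+1-i$, where $i$ is the least index such that it employs all of $C_i^h\cup\{b_i^h\}$. If there is no such index, its utility is $0$.

These preferences are monotone and team-generated.

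**The contradiction.** Suppose that a team-stable matching $M$ gives every hospital fewer than $\ell$ doctors. Walk down from the root. At each inner node $g$, move to a child such that $g$ employs no doctor from the groups in that child's subtree. Such a child exists because $g$ has $\ell$ children. Let the resulting path be $g_\ell,\dots,g_1,h$.

We first show that every $g_i$ has utility $0$. Suppose instead that $g_i$ employs $A_i^{h'}\cup\{b_i^{h'}\}$ for a leaf $h'$ below it. Then $h'$ does not employ all of $C_j^{h'}\cup\{b_j^{h'}\}$ for any $j\le i$. For $j<i$ this follows from (5), and for $j=i$ it follows because $b_i^{h'}$ is at $g_i$. Hence $h'$ strictly prefers the team on $C_i^{h'}\cup\{b_i^{h'}\}$ to its assignment.

By (5), the doctors in $C_i^{h'}$ have contracts only with $h'$ and with its ancestors above height $i$. These ancestors are $g_{i+1},\dots,g_\ell$, and they employ no doctor from the groups below $g_i$. So each doctor in $C_i^{h'}$ is unmatched or already at $h'$. Moreover, $h'$ is the first choice of $b_i^{h'}$. The team therefore blocks $M$, a contradiction.

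Now consider the last node $h$ of the path. Since $g_i$ has utility $0$, the matching $M$ must hit the team of $g_i$ on $A_i^h\cup\{b_i^h\}$. No ancestor of $h$ employs a doctor from its group. Thus every doctor in $A_i^h$ is unmatched or at $h$, and she prefers $g_i$ to both. It follows that $b_i^h$ is employed by $h$.

This holds for every $i=1,\dots,\ell$. So $h$ employs at least $\ell$ doctors, contrary to our assumption. ∎
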